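# Counting the ties: cross-validation in density estimation when the rounding mechanism is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a bounded density on $\mathbb R^d$ from $n$ observations which have each been moved by at most $\Delta$, when neither $\Delta$ nor the rounding mechanism is known. We assume that two reports coincide with probability at least a constant multiple of $\Delta^d$. We penalise the cross-validation score by a power of the number of tied pairs and prove an oracle inequality with leading constant arbitrarily close to one. Over Sobolev balls of order $s$, the minimax mean integrated square error is of order $n^{-2s/(2s+d)}+\Delta^{2js/(s+j)}$. Here $j=1$ for general mechanisms and $j=2$ for balanced ones, a class containing nearest-point, midpoint and unbiased rounding. Given $j$, a flat-top kernel and a large enough penalty constant, the method attains this rate for all $s$ and $\Delta$ simultaneously if $d\le 4j$. If $d>4j$, no estimator does, because rounding can then be harmful without producing any ties.

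**Keywords** Cross-validation · Ties · Heaping · Kernel density estimator · Adaptive estimation

## 1 Introduction

For an exactly recorded sample from a bounded density on the line, least squares cross-validation (Rudemo 1982; Bowman 1984) selects an asymptotically optimal bandwidth (Stone 1984). Once rounding has produced enough ties, it selects zero instead (Silverman 1986, p. 51). Chiu (1991) remedied this by truncating the empirical characteristic function. Żychaluk and Patil (2008) spread each observation uniformly over its cell. They obtained asymptotic optimality, among bandwidths of order $n^{-1/5}$, for a known regular grid of width $n^{-\gamma}$ with $\gamma>2/5$. Their Remark 2 points out that the mechanism may be unknown, and suggests putting cell boundaries midway between the observed values. They give no theory for that case.

The case is common. Respondents round ages and incomes to different units, and addresses are replaced by reference points of districts whose boundaries are not supplied. Work on grouped data takes the cells as given (Hall 1982; Scott and Sheather 1985; Meister 2007; Danisman et al. 2026). For heaped data, Groß and Rendtel (2016) model the choice among specified rounding units, and Thornton (2026) tests a spectral method. Saha and Ramdas (2025) discard repeated values, but their target is the continuous component of the observed law, which is absent when all the data are rounded. Chao and Dobriban (2023) bound minimax risks under Wasserstein perturbations of a given size. For arbitrary Huber contamination, Liu and Gao (2019) show that one cannot adapt to both the smoothness and the amount of contamination. We know of no oracle inequality or adaptive minimax theory for an unknown rounding mechanism.

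The difficulty is that such a mechanism creates bumps which look exactly like features of the density. Our proposal is to count the ties rather than break them. Suppose that displacements of size $\Delta$ come with a tie probability of order $\Delta^d$. The number of tied pairs then bounds the size of the spurious bumps, and this bound can be added to the score. For bounded densities and smooth kernels, we prove an oracle inequality for the resulting bandwidth, find the minimax rates over Sobolev balls, and determine the dimensions in which these rates can be attained adaptively.

For example, take a bounded density on the line with a square integrable second derivative. Our bandwidth is asymptotically as good as the best one for the unrounded sample if $\Delta=o(n^{-3/5})$, or if the mechanism is known to be balanced and $\Delta=o(n^{-2/5})$. Both exponents are sharp in the minimax sense. By contrast, the midpoint suggestion can be inconsistent when $\Delta\asymp n^{-\beta}$, for every $\beta\in(0,1)$.

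Several ingredients are familiar. Oracle inequalities for exact data have been derived from U-statistic decompositions by Lerasle et al. (2016), among others. Collision counts and birthday arguments are standard in property testing (Goldreich and Ron 2000). One of our lower bounds uses dithering (Schuchman 1964). The rate for $j=1$ with $\Delta$ known is close in spirit to Chao and Dobriban (2023). The main contribution here is the adaptive theory.

## 2 Definitions

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ on $\mathbb R^d$. We observe only the reports $Z_1,\dots,Z_n$. Each $Z_i$ is drawn from $X_i$, independently of the others, by a Markov kernel which we call the *mechanism*. It is unknown and may depend on $n$. We write $\|\cdot\|$ for the $L^2$ norm, $\mathcal F$ for the Fourier transform, $R(K)=\|K\|^2$ and $K_h=h^{-d}K(\cdot/h)$.

### 2.1 Rounding mechanisms

**Definition 1** *Fix $A\ge1$. A mechanism has* resolution *$\Delta\in[0,1]$ if $|Z-X|\le\Delta$ whatever the value of $X$. It is* visible *under $f$ if*
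$$P(Z_1=Z_2)\ge(\Delta/A)^d. \tag{1}$$
*It is* balanced *if the mean displacement $u(x)=E(Z-X\mid X=x)$ satisfies*
$$\Big|\int u\varphi\Big|\le A\Delta^2\int\sup_{|y-x|\le\Delta}\big(|\varphi(y)|+|\nabla\varphi(y)|\big)\,dx \tag{2}$$
*for every $C^1$ function $\varphi$ which decays rapidly together with its gradient.*

Exact data correspond to $\Delta=0$. Condition (1) holds when a fixed proportion of the reports falls on $O(\Delta^{-d})$ points. Condition (2) says that upward and downward displacements cancel locally. Examples are given in Sect. 4.1.

### 2.2 Cross-validation with a penalty for ties

The kernel estimator is $\hat f_h=n^{-1}\sum_iK_h(\cdot-Z_i)$, and $\mathrm{ISE}(h)=\|\hat f_h-f\|^2$. We write $\mathrm{MISE}_X(h)$ for the mean integrated square error of the same estimator computed from the unobserved $X_i$. With $T=2K-K*K$, the usual cross-validation score is
$$M(h)=\frac{R(K)}{nh^d}-\frac1{n^2}\sum_{i\ne l}T_h(Z_i-Z_l).$$

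Let $N$ be the number of pairs $i<l$ with $Z_i=Z_l$, and put
$$\hat\Delta=\Big(\frac{N+\log^2n}{n^2}\Big)^{1/d},\qquad \Delta_n=\Big(\Delta^d+\frac{\log^2n}{n^2}\Big)^{1/d}.$$
Let $H_n$ consist of the numbers $(1+1/\log n)^{-k}$, $k=0,1,\dots$, which are at least $n^{-1/d}$. It has $O(\log^2n)$ elements. For $j\in\{1,2\}$ and $\lambda>0$, define
$$\hat h=\operatorname*{arg\,min}_{h\in H_n,\ h\ge\hat\Delta}\Big\{M(h)+\lambda\big(\hat\Delta/h\big)^{2j}\Big\}. \tag{3}$$
Since $\hat\Delta\le1$, the value $h=1$ is always admissible. The choice $j=2$ is reserved for mechanisms known to be balanced.

## 3 Main results

The proofs are in the Appendix. We use the following assumptions:

- (A1) $f\le B$;
- (A2) the mechanism has resolution $\Delta$ and is visible, and if $j=2$ it is also balanced;
- (A3) $K$ is a symmetric Schwartz function with $\int K=1$;
- (A4) $K$ is flat-top, that is, $\mathcal FK=1$ near the origin.

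### 3.1 Cross-validation bandwidth

The first result requires no smoothness of $f$.

**Theorem 1** *Assume* A1–A3. *For every $\eta>0$ there are $\lambda_0$, $C$ and $n_0$, depending only on $\eta,d,K,A,B$, such that for $\lambda\ge\lambda_0$ and $n\ge n_0$,*
$$E\,\mathrm{ISE}(\hat h)\le\min_{h\in H_n}\Big\{(1+\eta)\,\mathrm{MISE}_X(h)+C\lambda\big(\Delta_n/h\big)^{2j}\Big\}+\frac{C\log^2n}{n}. \tag{4}$$

**Corollary 1** *Assume* A1–A3 *with $K\ge0$, and let $f$ be fixed with square integrable second derivatives. Suppose that either*

1. *$j=1$, $d\le7$ and $\Delta=o(n^{-3/(d+4)})$, or*
2. *$j=2$ and $\Delta=o(n^{-2/(d+4)})$.*

*Then, for every fixed $\lambda$ exceeding a constant which depends only on $d,K,A,B$,*
$$\limsup_{n\to\infty}\frac{E\,\mathrm{ISE}(\hat h)}{\inf_{h>0}\mathrm{MISE}_X(h)}\le1.$$

### 3.2 Optimal rates and the critical dimension

Fix $L>0$. Let $\mathcal P_j(s,\Delta)$ consist of the pairs of a density and a mechanism which satisfy A1, satisfy A2 with some resolution not exceeding $\Delta$, and have
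$$\int|\omega|^{2s}|\mathcal Ff(\omega)|^2\,d\omega\le L^2.$$
For an estimator $\tilde f$ based on the reports, let $\mathcal R(\tilde f;s,\Delta)$ be the supremum of $E\|\tilde f-f\|^2$ over this class. Put
$$r_j(s,\Delta)=n^{-2s/(2s+d)}+\Delta^{2js/(s+j)}.$$
In the lower bounds, $A$ must exceed a constant $A_0$ depending on $d,B,L$ and the smoothness indices involved. This ensures that the class contains ordinary grids.

**Theorem 2** *Let $s>0$. The following hold for large $n$, uniformly in $\Delta\in[0,1]$.*

(i) *If $A\ge A_0$, then $\inf_{\tilde f}\mathcal R(\tilde f;s,\Delta)\asymp r_j(s,\Delta)$.*

(ii) *Under* A3 *and* A4, *with $\lambda$ fixed and at least the $\lambda_0$ of Theorem 1 for $\eta=1$,*
$$\mathcal R(\hat f_{\hat h};s,\Delta)\le C\Big\{r_j(s,\Delta)+\Big(\frac{\log n}{n}\Big)^{4js/(d(s+j))}\Big\}. \tag{5}$$

The estimator in (ii) uses none of $s$, $L$ and $\Delta$. Part (i) with $s=2$ shows that the exponents in Corollary 1 are sharp: if $\Delta$ is of larger order, no estimator keeps the rate $n^{-4/(d+4)}$ uniformly over the class. For $j=1$ the lower bound uses only deterministic rounding. On the line its cells are intervals, and the reported values are equally spaced.

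The last term in (5) reflects the fact that a sample of size $n$ typically has no ties when $\Delta\ll n^{-2/d}$. The next result shows that this obstruction affects every method.

**Theorem 3** *Let $s,s'>0$ and $A\ge A_0$, and let $\Delta=\Delta(n)>0$ satisfy $n^2\Delta^d\to0$. There is $c>0$ such that, for large $n$ and every estimator $\tilde f$,*
$$\mathcal R(\tilde f;s,0)+\mathcal R(\tilde f;s',\Delta)\ge c\,\Delta^{2js/(s+j)}. \tag{6}$$
*If visibility is dropped from the definition of the classes, then* (6) *holds for every positive sequence $\Delta\to0$.*

**Corollary 2** (i) *If $s(d-4j)<jd$, the estimator of Theorem 2*(ii) *attains the rate $r_j(s,\Delta)$ uniformly in $\Delta\in[0,1]$. For $d\le4j$ this covers every $s>0$.*

(ii) *Let $d>4j$, $jd/(d-4j)<s<s'$ and $A\ge A_0$. There are $\beta,\varepsilon>0$ such that, for large $n$, every estimator exceeds the minimax risk by a factor of at least $n^\varepsilon$ on one of $\mathcal P_j(s,0)$ and $\mathcal P_j(s',n^{-\beta})$.*

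Thus full adaptation is possible exactly up to dimension four for general mechanisms, and exactly up to dimension eight for balanced ones. If visibility is dropped, the conclusion of (ii) holds in every dimension and for all $0<s<s'$. It is therefore the ties which make adaptation possible.

*Remark 1* Knowledge of $A$ and $B$ enters only through $\lambda_0$, for which we give no numerical value. Theorem 1 allows $\lambda=\log\log n$, which needs no such knowledge and costs at most that factor in (5). At the boundary $s(d-4j)=jd$, the bound (5) is optimal up to a power of $\log n$. We have not determined whether that power is necessary.

## 4 Examples

### 4.1 Mechanisms covered by the assumptions

If a set of $k$ points receives probability $\alpha$, then $P(Z_1=Z_2)\ge\alpha^2/k$ by the Cauchy–Schwarz inequality.

*Irregular grids.* Partition $\mathbb R^d$ into cells of diameter at most $\Delta$ and volume at least $c\Delta^d$, and report each cell by an arbitrary point of it. Only $O(\Delta^{-d})$ cells meet a fixed ball of probability $1/2$, so (1) holds for a suitable $A$.

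*Heaping.* Choose at random among several rules of resolution at most $\Delta$, with probabilities which may depend on $X$. Then (1) holds if one of the rules is a grid as above and its probability is bounded below. The other rules may be much finer, or exact.

The following rules are balanced.

*Unbiased rounding.* Here $u=0$.

*Reporting the centroid $z_I$ of each cell $I$.* On the line this is the midpoint of an unknown interval. Condition (2) follows from
$$\int u\varphi=\sum_I\int_I(z_I-x)\{\varphi(x)-\varphi(z_I)\}\,dx.$$

*Rounding to the nearest point of an unknown set.* Let $\delta(x)\le\Delta$ be the distance to the set. Then $u=-\nabla\delta^2/2$ almost everywhere, so $\int u\varphi=\frac12\int\delta^2\nabla\varphi$.

*Finite mixtures of balanced rules.* If the probabilities $\theta_k(x)$ are $C^1$ with bounded gradients, apply (2) to each $\theta_k\varphi$ and enlarge $A$.

### 4.2 Adding noise to heaped data

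Let $f$ be uniform on $[0,1]$, and let $w=1/(2\lceil n^\beta\rceil)$ with $0<\beta<1$. Round each observation to the nearest multiple of $w$ or to the nearest multiple of $2w$, with equal probabilities. This mechanism is visible and balanced, so (4) gives $E\,\mathrm{ISE}(\hat h)\to0$.

The midpoint method forms cells from the midpoints between distinct reports, taking the end cells to be symmetric. It redraws each report uniformly in its cell and applies ordinary cross-validation to the contaminated sample.

**Proposition 1** *Assume* A3. *In this example, let the kernel estimator be computed from the contaminated sample, with its cross-validation bandwidth chosen from $H_n$. Its integrated square error tends to $1/4$ in probability, for every $\beta\in(0,1)$.*

## Appendix

Constants $c$ and $C$ depend only on $d,K,A,B$, and on any quantity shown as a subscript. In the proofs of Theorems 2 and 3 they may also depend on $s,s',L,\lambda$. We begin with three lemmas, all under A1–A3.

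**Lemma 1** *There are constants $0<c_1\le1\le C_1$ such that, for large $n$, the event $\Omega=\{c_1\Delta_n\le\hat\Delta\le C_1\Delta_n\}$ has probability at least $1-4n^{-3}$.*

*Proof* If $\Delta=0$, then $N=0$ almost surely and the claim is trivial. Otherwise put $p(z)=P(Z=z)$ and $p^*=B(2\Delta)^d$. A report $z$ requires $|X-z|\le\Delta$, so $p(z)\le p^*$. By (1), $Ep(Z)\ge cp^*$.

Let $J=\lceil e^2np^*+4\log n\rceil$. The probability that some value occurs more than $J$ times is at most
$$\binom n{J+1}(p^*)^J\le n\,(enp^*/J)^J\le n^{-3}.$$

Let $N_i=\min(J,\#\{l<i:Z_l=Z_i\})$ and $\mu_i=E(N_i\mid Z_1,\dots,Z_{i-1})$. By convexity, the conditional means of $e^{N_i/J}$ and $e^{-N_i/J}$ are at most $e^{2\mu_i/J}$ and $e^{-\mu_i/(2J)}$, respectively. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2n^{-3}$,
$$\tfrac12\sum\mu_i-3J\log n\le\sum N_i\le2\sum\mu_i+3J\log n.$$

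When no value occurs more than $J$ times, $\sum N_i=N$ and $\sum\mu_i=\sum_l(n-l)p(Z_l)$. The last sum has independent terms in $[0,np^*]$ and mean at least $cn^2p^*$. By Hoeffding's inequality it lies between $cn^2p^*$ and $n^2p^*$, except with probability $e^{-cn}$. Since $J\log n\le C(n\Delta^d\log n+\log^2n)$, we obtain for large $n$
$$cn^2\Delta^d-C\log^2n\le N\le C(n^2\Delta^d+\log^2n).$$
Together with $N\ge0$, this gives $N+\log^2n\asymp n^2\Delta^d+\log^2n$. □

### Notation

Let $G$ be the law of $Z$, let $G_n$ be the empirical law of the reports, and let $D=G-f\,dx$. Put $v_h=K_h*f-f$ and
$$b(h)=\|v_h\|,\qquad V(h)=\frac{R(K)}{nh^d},\qquad m(h)=b(h)^2+V(h),\qquad\rho(h)=(\Delta/h)^{2j}.$$
Then $b(h)\le C$ and $m(h)=\mathrm{MISE}_X(h)+O(1/n)$.

Let $\Gamma(x)=(1+|x|)^{-d-1}$, and define $W$ by $\mathcal FW(\omega)=(1+|\omega|^2)^{-d-1}$. The function $W$ is $C^2$ and decays rapidly together with its first two derivatives. We measure the effect of rounding at scale $h$ by
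$$a(h)=\|W_h*D\|.$$

Only bandwidths in $H^0=\{h\in H_n:h\ge c_1\Delta\}$ are needed. For such $h$, if $S$ is $W$ or a fixed Schwartz function, then
$$|\partial^\alpha S_h(y)|\le Ch^{-|\alpha|}\Gamma_h(y')\qquad(|y-y'|\le2\Delta,\ |\alpha|\le2). \tag{7}$$
This lets us replace $Z_i$ by $X_i$ in upper bounds. Hence A1 and Young's inequality give, for Schwartz $S$ and $g\in L^2$,
$$E\{(S_h*g)(Z)\}^2\le C\|g\|^2,\qquad\sup|S_h*G|\le C,\qquad E\,S_h(Z_1-Z_2)^2\le Ch^{-d}. \tag{8}$$
Moreover, $S=\tilde S*W$ with $\tilde S$ Schwartz, and $|\mathcal FS|\le C(\mathcal FW)^2$. By (8) and Plancherel's identity,
$$\|S_h*D\|^2+E\{(S_h*D)(Z)\}^2+\Big|\iint S_h(x-y)\,D(dx)D(dy)\Big|\le Ca(h)^2. \tag{9}$$

**Lemma 2** *For $h\in H^0$ and $\varepsilon>0$, we have $a(h)^2\le\varepsilon b(h)^2+C_\varepsilon\rho(h)$.*

*Proof* We have $W_h*D(y)=E\{W_h(y-Z)-W_h(y-X)\}$. By (7), this is at most $C(\Delta/h)\,\Gamma_h*f(y)$ in absolute value. Since $\|f\|^2\le B$, this settles the case $j=1$.

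For $j=2$, Taylor's formula gives
$$W_h*D(y)=-\int u(x)\cdot\nabla W_h(y-x)f(x)\,dx+O\big((\Delta/h)^2\,\Gamma_h*f(y)\big).$$
Write $f=K_h*f-v_h$ in the integral. Since $|u|\le\Delta$, the part containing $v_h$ has $L^2$ norm at most $C(\Delta/h)b(h)$.

For the other part, apply (2) to $\varphi(x)=(\partial_iW_h)(y-x)\,(K_h*f)(x)$ for each coordinate $i$. By (7) and $h\le1$, the supremum in (2) is at most $Ch^{-2}\Gamma_h(y-x)\,(\Gamma_h*f)(x)$. This part is therefore bounded by $C(\Delta/h)^2\,\Gamma_h*\Gamma_h*f(y)$. Altogether,
$$a(h)^2\le C\rho(h)+C(\Delta/h)^2b(h)^2.$$
Finally, use $C(\Delta/h)^2\le\varepsilon+C_\varepsilon\rho(h)$ and $b(h)\le C$. □

**Lemma 3** *Fix $h_0\in H^0$ and $\eta\in(0,1)$. There are a constant $C_\eta\ge1$ and a random variable $\xi\ge0$, with $E\xi\le C_\eta\log^2n/n$, such that for all $h\in H^0$,*
$$M(h)-M(h_0)\ge(1-\eta)m(h)-(1+\eta)m(h_0)-C_\eta\{\rho(h)+\rho(h_0)\}-\xi, \tag{10}$$
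$$\mathrm{ISE}(h)\le(1+\eta)m(h)+C_\eta\rho(h)+\xi. \tag{11}$$

*Proof* Put $q(h)=m(h)+a(h)^2$. For symmetric Schwartz $S$, let $U(S_h)$ be the degenerate term in Hoeffding's decomposition of the U-statistic with kernel $S_h(z-z')$. By (8), $EU(S_h)^2\le CV(h)/n$.

Let $t(h)=\iint T_h(x-y)\,G(dx)G(dy)$, which is bounded by (8). Then
$$M(h)-M(h_0)=V(h)-V(h_0)-t(h)+t(h_0)-(1-n^{-1})\zeta_h+O(1/n),$$
where
$$\zeta_h=2\int(T_h-T_{h_0})*G\ d(G_n-G)+U(T_h)-U(T_{h_0}).$$

Let $\Pi g=2g-K_h*g-K_{h_0}*g$, an operator of norm at most $C$ on $L^2$. Expanding the convolutions verifies the identity
$$(T_h-T_{h_0})*f=K_{h_0}*\Pi v_h-K_h*\Pi v_{h_0}. \tag{12}$$
Write $G=f\,dx+D$. Then (8), (9) and (12) give
$$E\zeta_h^2\le C\{q(h)+q(h_0)\}/n.$$

Next, $\int f\,(T_h*f)=\|f\|^2-b(h)^2$. Hence, by (9),
$$t(h)-t(h_0)=b(h_0)^2-b(h)^2+2\int(T_h-T_{h_0})*f\,dD+O\{a(h)^2+a(h_0)^2\}.$$
By (12), the symmetry of $K$ and (9), the integral is at most $C\{b(h)a(h_0)+b(h_0)a(h)\}$ in absolute value. This is in turn at most
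$$\eta\{m(h)+m(h_0)\}+C_\eta\{a(h)^2+a(h_0)^2\}.$$

For the loss, write $\hat f_h-f=\{v_h+K_h*(G_n-G)\}+K_h*D$. The last term has norm at most $Ca(h)$. Separating diagonal from off-diagonal terms and using (8),
$$\|v_h+K_h*(G_n-G)\|^2=m(h)+O(1/n)+\zeta'_h,$$
where
$$\zeta'_h=2\int K_h*v_h\ d(G_n-G)+(1-n^{-1})U\big((K*K)_h\big).$$
By (8), $E\zeta_h'^2\le Cm(h)/n$. Also
$$\mathrm{ISE}(h)\le(1+\eta)\{m(h)+O(1/n)+\zeta'_h\}+C_\eta a(h)^2.$$

For $y>0$ we have $(|\zeta|-y)_+\le\zeta^2/(4y)$. Hence
$$\sum_{h\in H^0}\Big[\big(|\zeta_h|-\eta\{q(h)+q(h_0)\}\big)_++\big(|\zeta'_h|-\eta m(h)\big)_+\Big]$$
has mean at most $C_\eta\log^2n/n$. Take $\xi$ to be twice this sum plus $C/n$. We obtain (10) and (11) with $a^2$ in place of $\rho$ and a fixed multiple of $\eta$ in place of $\eta$. Apply Lemma 2 with $\varepsilon$ small compared with $\eta/C_\eta$, and rename $\eta$. □

*Proof of Theorem 1* It suffices to prove (4) for small $\eta$ with $(1+\eta)^2/(1-\eta)$ in place of $1+\eta$. Since $\hat h\ge n^{-1/d}$, we always have $\mathrm{ISE}(\hat h)\le Cn$. By Lemma 1, the complement of $\Omega$ contributes $O(n^{-2})$ to the risk.

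Fix $h_0\in H_n$ with $h_0\ge\min(1,C_1\Delta_n)$, and put $\lambda_0=2C_\eta c_1^{-2j}$. On $\Omega$, the bandwidth $h_0$ is admissible in (3), both $h_0$ and $\hat h$ lie in $H^0$, and the penalty at any $h$ is at least $2C_\eta\rho(h)$. The definition of $\hat h$ and (10) therefore give
$$(1-\eta)m(\hat h)+C_\eta\rho(\hat h)\le(1+\eta)m(h_0)+2\lambda(C_1\Delta_n/h_0)^{2j}+\xi. \tag{13}$$
By (11), $\mathrm{ISE}(\hat h)$ is at most $(1+\eta)/(1-\eta)$ times the left-hand side of (13), plus $\xi$. Taking expectations proves the required bound for this $h_0$.

The choice $h_0=1$ shows in particular that $E\,\mathrm{ISE}(\hat h)\le C_\eta\lambda$. For the remaining $h\in H_n$ we have $\Delta_n/h>1/C_1$, so the required bound holds for them after enlarging the constant. □

*Proof of Corollary 1* Here constants may depend on $f$ and $\lambda$. We have $b(h)^2\sim c_fh^4$ as $h\to0$, with $c_f>0$. Hence there is $h_0\in H_n$ with $h_0\asymp n^{-1/(d+4)}$ and
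$$m(h_0)\sim\inf_{h>0}\mathrm{MISE}_X(h)\asymp V(h_0).$$
In both cases of the corollary, $(\Delta_n/h_0)^{2j}=o(V(h_0))$. For $j=1$ this uses $2/d>3/(d+4)$, which is the condition $d\le7$.

Let $\lambda$ be large enough for (13) to hold with $\eta=1/2$. On $\Omega$ we then have
$$V(\hat h)+\rho(\hat h)\le C_2\{V(h_0)+\xi\}.$$
Put $\gamma=C_2^{-1/d}$. If $\hat h<\gamma h_0$, then $V(\hat h)>C_2V(h_0)$, and so $\rho(\hat h)\le C_2\xi$. Otherwise $\rho(\hat h)\le\gamma^{-2j}\rho(h_0)$. Therefore $E\{\rho(\hat h)1_\Omega\}=o(V(h_0))$.

On $\Omega$ we also have $M(\hat h)-M(h_0)\le\lambda(C_1\Delta_n/h_0)^{2j}=o(V(h_0))$. Applying (10) and (11) with an arbitrary $\eta$ now gives
$$E\,\mathrm{ISE}(\hat h)\le\Big\{\frac{(1+\eta)^2}{1-\eta}+o(1)\Big\}m(h_0).$$
Let $\eta\to0$. □

*Proof of Theorem 2* Under A4, $|1-\mathcal FK(\omega)|\le C|\omega|^s$, so $b(h)\le Ch^s$. Take the smallest $h\in H_n$ which is at least
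$$\min\{1,\ n^{-1/(2s+d)}+\Delta^{j/(s+j)}\}.$$
Then (11) gives the upper bound in (i). The same choice with $\Delta_n$ in place of $\Delta$, inserted in (4), gives (ii).

Exact data belong to every class. The lower bound $cn^{-2s/(2s+d)}$ is thus the classical one, obtained from Assouad's lemma with smooth disjoint bumps (see Tsybakov 2009, Chap. 2, for the method). It remains to prove the lower bound $c\Delta^{2js/(s+j)}$. As the classes increase with $\Delta$, we may assume that $\Delta$ is positive and below a small constant.

*Step 1: two densities.* Choose a smooth, compactly supported density $f_0\le B/2$ which equals a constant $c_0>0$ on $[0,1]^d$ and satisfies the Sobolev constraint with $L/2$ in place of $L$. A large dilation of any smooth, compactly supported density which is constant and positive near the origin will do. Let $\chi$ be a nonzero smooth function with $0\le\chi\le1$ and compact support in $(0,1)^d$. Put
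$$w=\frac{\Delta}{2\sqrt d},\qquad\ell=(w^j/\varepsilon)^{1/(s+j)},$$
where $\varepsilon$ is a small constant. Both $\ell$ and $w/\ell$ tend to zero with $\Delta$. Let $e_1$ be the first coordinate vector. We define a move from $X\sim f_0$ to a point $Y$ with $|Y-X|\le w$.

For $j=1$, let
$$\Phi(x)=x+\tfrac w4\,\chi(x)\sin(x_1/\ell)\,e_1.$$
For small $\Delta$ this is a diffeomorphism which fixes every point outside the unit cube, so $f_0\circ\Phi=f_0$. Then $Y=\Phi^{-1}(X)$ has density
$$f_1=f_0+\tfrac{c_0w}{4}\,\partial_1\{\chi(x)\sin(x_1/\ell)\}.$$

For $j=2$, let $\theta(x)=\chi(x)\{1+\sin(x_1/\ell)\}/4\le1/2$. Put $Y=X+we_1$ or $Y=X-we_1$, each with probability $\theta(X)$, and otherwise put $Y=X$. Then $E(Y\mid X)=X$, and $Y$ has density
$$f_1(x)=f_0(x)+c_0\{\theta(x+we_1)+\theta(x-we_1)-2\theta(x)\}.$$

In both cases $f_1-f_0$ has bounded support, and its derivatives of order $k\ge0$ are uniformly $O(w^j\ell^{-j-k})$. By interpolation, its Sobolev seminorm of order $s$ is at most $Cw^j\ell^{-j-s}=C\varepsilon$. For small $\varepsilon$ and $\Delta$, the density $f_1$ therefore satisfies A1 and the Sobolev constraint.

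Up to a uniform error $o((w/\ell)^j)$, the difference $f_1-f_0$ is a nonzero constant times $(w/\ell)^j\chi(x)$ times $\cos(x_1/\ell)$ or $\sin(x_1/\ell)$. Hence
$$\|f_1-f_0\|^2\asymp(w/\ell)^{2j}\asymp\Delta^{2js/(s+j)}. \tag{14}$$

*Step 2: two mechanisms.* For $j=1$, let $Q$ round to the nearest point of $w\mathbb Z^d$. For $j=2$, let $Q$ round each coordinate at random, without bias, to one of the two adjacent multiples of $w$. Consider the pairs
$$X\sim f_1,\ Z=Q(X)\qquad\text{and}\qquad X\sim f_0,\ Z=Q(Y).$$
Both mechanisms have resolution $\Delta$, since $w+\sqrt d\,w\le\Delta$. Both produce at most $Cw^{-d}$ values, and so are visible for $A\ge A_0$. For $j=2$ both are unbiased.

The reports have the same law under the two pairs. Hence every estimator has risk at least $\|f_1-f_0\|^2/4$ under one of them, and (14) completes the proof. □

*Proof of Theorem 3* Use $f_0$, $f_1$ and $Y$ from Step 1 above, with $f_0$ chosen to satisfy the Sobolev constraint of order $s'$ as well. Partition $\mathbb R^d$ into cubes $I$ of side $w$. We attach a random rounding rule to each cube, independently over the cubes.

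For $j=1$, draw a point from $f_1$ conditioned on $I$, and report that point for every $Y\in I$. If $I$ has mass zero, use its centre.

For $j=2$, draw $U_I$ uniformly from $[0,w)^d$. Round each $Y\in I$ coordinatewise, without bias, to the adjacent points of $U_I+w\mathbb Z^d$.

Fix any realisation of these rules. The resulting mechanism from $X$ to $Z$ has resolution $\Delta$, and it is unbiased when $j=2$. It uses at most $3^d$ values for each cube, and so is visible under $f_0$ for $A\ge A_0$. Together with $f_0$, it therefore belongs to $\mathcal P_j(s',\Delta)$.

Suppose that a fresh rule were drawn for every observation. The reports would then be i.i.d. with some density $g$. For $j=1$, we have $g=f_1$. For $j=2$, averaging over the shift gives $g=f_1*\Lambda_w$, where $\Lambda(x)=\prod_i(1-|x_i|)_+$. In that case
$$\|g-f_1\|\le Cw^2(1+w^2\ell^{-4})=o(w^2\ell^{-2}).$$
In both cases $\|g-f_0\|^2\asymp\Delta^{2js/(s+j)}$ by (14). Exact data from $g$ belong to $\mathcal P_j(s,0)$, because convolution with a density increases neither the supremum nor the Sobolev seminorm.

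Couple the two schemes by letting the fresh rule of the first observation in each cube serve as the rule of that cube. The two samples agree unless two of the $Y_i$ share a cube. This has probability at most $n^2Bw^d$, which tends to zero.

Let $P_0$ be the law of the reports under $f_0$, averaged over the rules, and let $P_1$ be the law of an exact sample from $g$. We have shown that their total variation distance tends to zero. With $\mathcal E=\{\|\tilde f-f_0\|\ge\|g-f_0\|/2\}$,
$$\mathcal R(\tilde f;s',\Delta)+\mathcal R(\tilde f;s,0)\ge\tfrac14\|g-f_0\|^2\{P_0(\mathcal E)+P_1(\mathcal E^c)\}\ge\tfrac14\|g-f_0\|^2\{1-o(1)\}.$$
This proves (6).

If visibility is not required, report $Z=Y$ and take $g=f_1$. Then $P_0=P_1$, and the same argument applies for every $\Delta\to0$. □

*Proof of Corollary 2* The inequality $4js/\{d(s+j)\}>2s/(2s+d)$ is equivalent to $s(d-4j)<jd$. Part (i) thus follows from (5).

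Under the conditions of (ii), we can choose $\beta$ with
$$\frac2d<\beta<\frac{s+j}{j(2s+d)}.$$
For $\Delta=n^{-\beta}$, Theorem 3 applies, and the right-hand side of (6) exceeds both $r_j(s,0)$ and $r_j(s',\Delta)$ by a positive power of $n$. These rates bound the minimax risks by Theorem 2(i).

Without visibility, the restriction $\beta>2/d$ is not needed, and the upper bound in Theorem 2(i) still holds because (11) does not use (1). The argument then works for all $d$ and all $0<s<s'$. □

*Proof of Proposition 1* The odd multiples of $w$ in $[0,1]$ have probability $w/2$, the interior even multiples have probability $3w/2$, and the endpoints have probability $3w/4$. All these values occur with probability tending to one, since $nw/\log n\to\infty$. On that event the midpoint cells have width $w$.

Hence, with probability tending to one, the contaminated sample coincides with an i.i.d. sample from a step density $g_n\le3/2$. Away from the endpoints, $g_n$ alternates between $3/2$ and $1/2$, so $\|g_n-f\|^2\to1/4$.

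The total variation of $g_n$ is $O(1/w)$. It follows that $\|g_n(\cdot-y)-g_n\|^2\le C|y|/w$, and therefore $\|K_h*g_n-g_n\|^2\le Ch/w$. Apply Lemma 3 to the density $g_n$, with $\Delta=0$ and $h_0\asymp(w/n)^{1/2}$. Then $m(h_0)=O((nw)^{-1/2})\to0$. By (10) and (11), the estimator whose bandwidth minimises the unpenalised score is within $o_P(1)$ of $g_n$ in $L^2$. Its squared distance from $f$ thus tends to $1/4$ in probability. □
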